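# On the gain of quantum codewords for classical communication over erasure channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known second-order and moderate deviation expansions for classical communication over the quantum erasure channel combine a meta-converse with purely classical codes. We ask whether either side is exact, for any input dimension and any erasure probability $0<p<1$. First, we show that at every blocklength and message size, classical codewords are optimal if and only if they attain the meta-converse. Second, we derive a converse for arbitrary, possibly entangled, codewords that improves on the meta-converse. Third, we show that both gaps persist for long blocks. If neither the error tolerance nor its complement is exponentially small, the optimal message length is separated by a positive constant from both the classical optimum and the meta-converse. Strictly between the critical rate and capacity, the three error probabilities are separated by constant factors. For qubits, in the former regime, random product states carry at least a quarter of a bit more than every classical code.

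## I. Introduction

The quantum erasure channel is one of the simplest models of noise. Its classical capacity is $(1-p)\log d$ [1], the same as that of the classical $d$-ary erasure channel, and the strong converse holds [2]. Building on the hypothesis testing bounds of [3, 4], Wang, Fang and Tomamichel [5] introduced a meta-converse based on constant-bounded subchannels. They used it to show that the quantum and classical erasure channels also agree in the second-order and moderate deviation regimes. Their codes use only computational basis states.

This suggests two questions. When are basis states optimal? And in long blocks, does the true optimum approach the classical optimum, the meta-converse, or neither? The second question concerns the constant term of the expansion. For the binary erasure channel at fixed error, the bounds of [3] already differ by only $O(1)$ bits; see [6] for constant terms of other classical channels.

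The closest earlier work is due to Wilde [7], who studies this channel with and without feedback. For four messages and four qubits he shows that a tetrahedral product code beats every classical code, and that feedback does strictly better still. To our knowledge, neither a general criterion for a quantum gain nor the persistence of these gaps at large blocklength was known.

In Section III we give such a criterion. Unless a classical code meets the meta-converse exactly, some quantum code beats all classical codes. For qubits this applies to every message size $3\le M\le 2^{n-2}$.

In Section IV we show that long codes cannot be nearly maximum distance separable (MDS), even with entangled codewords.

In Section V we prove that the optimum stays separated from both the classical optimum and the meta-converse, in every dimension. The constants obtained there are very small. In Section VI we obtain an explicit gain of a quarter of a bit for qubits, that is, over 18% more messages, by means of the Marchenko–Pastur law.

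## II. Classical codes, quantum codes and the meta-converse

Fix $d\ge2$ and $0<p<1$. The erasure channel is $\mathcal E_p(\rho)=(1-p)\rho+p|\!\perp\rangle\langle\perp\!|$, where the flag is orthogonal to $\mathbb C^d$. Logarithms are to base two unless indicated.

A *code* of size $M$ consists of states $\rho_1,\dots,\rho_M$ on $(\mathbb C^d)^{\otimes n}$. The receiver learns the set $S\subseteq[n]$ of surviving positions, which has probability $q(S)=(1-p)^{|S|}p^{n-|S|}$, and holds the marginal $\rho_x^S$. Define
$$s(S):=\max_{\text{POVM }\{D_x\}}\frac1M\sum_x\operatorname{Tr}D_x\rho_x^S,\qquad e(S):=1-s(S).$$
Let $s_k$ and $e_k$ be their averages over $|S|=k$. Then $s_k$ is nondecreasing in $k$, and the success probability is
$$\sum_k q_ks_k,\qquad q_k:=\binom nk(1-p)^kp^{n-k}.$$
We write $P(n,M)$ for its maximum over all codes. By convexity, pure codewords suffice.

A code is *classical* if $\rho_x=|w_x\rangle\langle w_x|$ with words $w_x\in[d]^n$. The *cell* $(S,z)$, for $z\in[d]^S$, is the set of messages whose word equals $z$ on $S$. We call a cell *crowded* if it contains at least two messages. For a classical code, $Ms(S)$ is the number of nonempty cells. The optimum $P_{\rm cl}(n,M)$ over classical codes is that of the classical erasure channel.

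Since $\operatorname{Tr}D_x\rho_x^S\le\operatorname{Tr}D_x$, every code obeys the standard dimension bound $s_k\le\min\{1,d^k/M\}$. Hence
$$P_{\rm cl}(n,M)\le P(n,M)\le P_{\rm mc}(n,M):=\sum_kq_k\min\{1,d^k/M\}.\tag{1}$$
With feedback, $P_{\rm mc}$ is attained by repeating each base-$d$ digit of the message, least significant first, until it arrives (cf. [7]).

For $\varepsilon\in(0,1)$, let $C(n,\varepsilon)$ be the largest $\log M$ with $P(n,M)\ge1-\varepsilon$, and define $C_{\rm cl}(n,\varepsilon)$ likewise. Let $C_{\rm mc}(n,\varepsilon):=\log M^*$, where the real number $M^*>1$ solves $P_{\rm mc}(n,M^*)=1-\varepsilon$.

The last quantity is exactly the bound of [5, Theorem 5]. Recall that $\mathcal V$ is the set of completely positive maps $\mathcal M$ for which some state $\sigma$ satisfies $\mathcal M(\rho)\le\sigma$ for all states $\rho$. Recall also that $2^{-D_H^\varepsilon(\omega\|\omega')}$ is the least value of $\operatorname{Tr}T\omega'$ over tests $0\le T\le I$ with $\operatorname{Tr}T\omega\ge1-\varepsilon$.

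**Proposition 1.** *With $\phi$ ranging over pure states of the input and a reference,*
$$\min_{\mathcal M\in\mathcal V}\max_\phi D_H^\varepsilon\big(\mathcal E_p^{\otimes n}(\phi)\,\big\|\,\mathcal M(\phi)\big)=C_{\rm mc}(n,\varepsilon).$$

**Proof.** Let $\mathcal R_S$ erase all positions outside $S$. For any probability vector $(v_S)$, the map $\sum_Sv_Sd^{-|S|}\mathcal R_S$ lies in $\mathcal V$. A test matters only through its acceptance probabilities $t_S$ on the states $\mathcal R_S(\phi)$, which must satisfy $\sum_Sq(S)t_S\ge1-\varepsilon$. The minimax theorem gives
$$\max_v\min_t\sum_Sv_Sd^{-|S|}t_S=\min_t\max_Sd^{-|S|}t_S=1/M^*,$$
which proves "$\le$".

Conversely, take $\phi$ maximally entangled and measure the reference and output in the computational basis. If the results agree on $S$, accept with probability $\min\{1,d^{|S|}/M^*\}$. This test accepts the channel with probability $1-\varepsilon$. Replacing each output of $\mathcal M\in\mathcal V$ by its upper bound $\sigma$ shows that it accepts $\mathcal M$ with weight at most $1/M^*$. ∎

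We will also use the square-root measurement [8]. For unit vectors with Gram matrix $G$, it identifies the $x$-th vector with probability
$$\big((\sqrt G)_{xx}\big)^2\ge2(\sqrt G)_{xx}-1\ge1-\sum_{y\ne x}|G_{xy}|^2.\tag{2}$$
The last step follows from $2\sqrt G\ge3G-G^2$.

## III. Optimality of classical codewords

The idea of this section is that a small rotation breaks a tie between two messages at first order, while it disturbs everything else only at second order.

**Theorem 2.** *For all $d\ge 2$, $0<p<1$, $n$ and $M$, we have $P_{\rm cl}(n,M)=P(n,M)$ if and only if $P_{\rm cl}(n,M)=P_{\rm mc}(n,M)$.*

**Proof.** One direction follows from (1). For the other, suppose $P_{\rm cl}<P_{\rm mc}$ and take an optimal classical code. For some $S$ it has fewer than $\min\{M,d^{|S|}\}$ nonempty cells. Thus some cell $(S,z)$ contains two messages, say $1$ and $2$, and some cell $(S,z')$ is empty. Replace the first codeword $|z\rangle_S|v\rangle_{S^c}$ by
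$$(\cos\theta|z\rangle+\sin\theta|z'\rangle)_S\,|v\rangle_{S^c}.$$

On every surviving set other than $S$, keep the old diagonal decoder. It loses at most $\sin^2\theta/M$.

On $S$, replace the basis vectors $|z\rangle,|z'\rangle$ by $(|z\rangle\pm|z'\rangle)/\sqrt2$, decoded as $1$ and $2$. The success probabilities of these two messages now sum to $1+\frac12\sin2\theta$, whereas the whole cell previously contributed $1$. Therefore
$$P-P_{\rm cl}\ge\frac1M\Big(\frac{q(S)}2\sin2\theta-\sin^2\theta\Big),$$
which is positive for small $\theta>0$. ∎

For $M=d^k$ with $k\le n$, classical codewords are thus optimal exactly when an MDS code with these parameters exists. A Plotkin-type count covers most other sizes.

**Corollary 3.** *If $d<M\le d^{\,n+1-d(d+1)/2}$, then $P(n,M)>P_{\rm cl}(n,M)$. For qubits this range is $3\le M\le2^{n-2}$.*

**Proof.** Let $d^{m-1}<M\le d^m$. In any classical code, some $d+1$ words agree on the first $m-2$ positions. At each of the other $n-m+2>\binom{d+1}2$ positions, two of these words agree. So one pair agrees on a set $S$ of size $m$, and $s(S)<1=\min\{1,d^m/M\}$. Hence $P_{\rm cl}<P_{\rm mc}$, and Theorem 2 applies. ∎

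## IV. New converse for arbitrary codewords

The meta-converse assigns no error to a surviving set of size $k$ once $d^k\ge M$. We now show that long codes, entangled or not, cannot behave in this way.

**Theorem 4.** *Let $3\le k\le n-32d^4$. Every code of size $M\ge d^{k-1}$ satisfies*
$$e_k\ge\frac1{6000\,d^{12}}.$$

The proof outline is as follows. On $k-2$ positions the codewords must overlap for dimensional reasons. A positivity argument shows that two more random positions cannot remove this overlap. To turn overlap into error, we first discard the directions in which too many codewords accumulate.

**Proof.** By convexity, assume the codewords are unit vectors $\psi_x$. Fix $S$ with $|S|=k-3$, and let $\bar e$ be the average of $e(U)$ over the sets $U\supset S$ of size $k$. It suffices to bound $\bar e$, and we may assume $\bar e\le1/64$.

*Truncation.* Put $L=4d^3$. Let $Q$ project onto the eigenspaces of $\sum_x\rho_x^S$ with eigenvalue greater than $L$, and set $\beta=\frac1M\sum_x\|Q\psi_x\|^2$. Then $\operatorname{Tr}Q\le M\beta/L$. For an optimal POVM $\{D_x\}$ on $U$,
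$$\sum_x\|QD_x\psi_x\|^2\le\sum_x\operatorname{Tr}(Q\otimes I_{U\setminus S})D_x=d^3\operatorname{Tr}Q\le\frac{M\beta}4,\qquad\sum_x\|(I-D_x)\psi_x\|^2\le Me(U).$$
The triangle inequality gives $\sqrt\beta\le\frac12\sqrt\beta+\sqrt{e(U)}$. Hence $\beta\le4e(U)$ for every $U$, and in particular $\beta\le1/16$.

Let $\tau_x=(I-Q)\rho_x(I-Q)$, so that $\sum_x\tau_x^S\le LI$. The triangle inequality also gives
$$\frac1M\sum_x\operatorname{Tr}(I-D_x)\tau_x^U\le\big(\sqrt{e(U)}+\sqrt\beta\big)^2\le9e(U).\tag{3}$$
For a uniformly random set $J\subseteq S^c$ of size $j$, define
$$F(j):=\mathbb E_J\,\frac1M\sum_{x\ne y}\operatorname{Tr}\tau_x^{S\cup J}\tau_y^{S\cup J}.$$
Clearly $F(0)\le L$. The Cauchy–Schwarz inequality in dimension $d^{k-2}$ yields
$$F(1)\ge\frac{M(1-\beta)^2}{d^{k-2}}-1\ge2\Big(\frac{15}{16}\Big)^2-1\ge\frac34 .$$

*The overlap persists.* We use the positivity that underlies quantum weight enumerators [9]. Let $\Phi_i$ project onto the maximally entangled state of two copies of position $i$. For any set $V$,
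$$\operatorname{Tr}\tau_x^V\tau_y^V=d^{|V|}\operatorname{Tr}\Big[(\tau_x\otimes\tau_y^{\mathsf T})\prod_{i\in V}\Phi_i\Big].$$
Put $N=|S^c|$. Let $E_a$ project onto the subspace where exactly $a$ of the commuting projectors $\Phi_i$, $i\in S^c$, equal one. The numbers
$$\nu_a:=\frac{d^{|S|}}M\sum_{x\ne y}\operatorname{Tr}\Big[(\tau_x\otimes\tau_y^{\mathsf T})\,E_a\prod_{i\in S}\Phi_i\Big]$$
are nonnegative, and $F(j)=d^j\sum_a\nu_a\binom aj/\binom Nj$. Since $\binom a3/\binom N3\ge(a-2)_+^3/N^3$, Jensen's inequality gives
$$F(3)\ge\frac{\big(F(1)-2dF(0)/N\big)_+^3}{F(0)^2}\ge\frac1{128\,d^6}.\tag{4}$$
Here we used $2dL/N\le1/4$.

*Overlap forces error.* Fix $U$ and omit it from the notation. Let $B_x=\sum_{y\ne x}\tau_y$. Every positive operator satisfies $X_{SJ}\le d^{|J|}X_S\otimes I_J$, so $B_x\le4d^6I$. Insert $I=D_x+(I-D_x)$ into $\|B_x^{1/2}\tau_x^{1/2}\|_2$ and use $\tau_x\le I$ to get
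$$\sqrt{\operatorname{Tr}B_x\tau_x}\le\sqrt{\operatorname{Tr}B_xD_x}+2d^3\sqrt{\operatorname{Tr}(I-D_x)\tau_x}.$$
Moreover $\sum_x\operatorname{Tr}B_xD_x=\sum_y\operatorname{Tr}(I-D_y)\tau_y$. By Minkowski's inequality and (3),
$$\frac1M\sum_x\operatorname{Tr}B_x\tau_x\le9(1+2d^3)^2e(U)\le41d^6e(U).$$
Averaging over $U$ gives $F(3)\le41d^6\bar e$. Together with (4), this completes the proof. ∎

## V. Comparison of asymptotic performance

Call a sequence $\varepsilon_n\in(0,1)$ *subexponential* if $\min\{\varepsilon_n,1-\varepsilon_n\}=2^{-o(n)}$. This includes both the fixed-error and the moderate deviation regimes of [5]. In units of $\log d$, the critical rate of the erasure channel is $r_{\rm cr}:=(1-p)/(1-p+dp)$.

**Theorem 5.** *Let $d\ge2$ and $0<p<1$.*

*(a) There is $\delta=\delta(d,p)>0$ such that, for every subexponential $\varepsilon_n$ and all large $n$,*
$$C_{\rm cl}(n,\varepsilon_n)+\delta\le C(n,\varepsilon_n)\le C_{\rm mc}(n,\varepsilon_n)-\delta.$$

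*(b) For $r_{\rm cr}<r<1-p$ there is $\delta=\delta(d,p,r)>0$ such that, if $\frac1n\log_dM\to r$, then for all large $n$,*
$$1-P(n,M)\le(1-\delta)\big(1-P_{\rm cl}(n,M)\big),\qquad1-P_{\rm mc}(n,M)\le(1-\delta)\big(1-P(n,M)\big).$$

*In both parts, the gain over classical codes is achieved by product codewords.*

The gap to the meta-converse comes from Theorem 4. For the other gap we must break a constant fraction of all ties at once. Lemma 6 will show that many crowded cells have empty neighbours, and Lemma 7 rotates the codewords into them.

For a set $T$ of messages of a classical code, let $a(T,S)$ be the fraction of positions outside $S$ at which all words in $T$ agree.

**Lemma 6.** *Fix $b\ge2$ and $\eta\in(0,1)$. Consider classical codes with $k\to\infty$, $n-k\to\infty$ and $M=O(d^k)$. Choose $S$ of size $k$ and $z\in[d]^S$ uniformly. With probability $1-o(1)$, every $b$-element subset $T$ of the cell $(S,z)$ satisfies*
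$$a(T,S)\ge(1-\eta)d^{1-b}.$$

**Proof.** Fix $j$ and $L$. Generate $(S,z)$ by choosing a uniform $(S_0,z_0)$ with $|S_0|=k-j$ and then adding $j$ random positions and symbols. By Markov's inequality, the cell $(S_0,z_0)$ has more than $Ld^j$ members with probability $O(1/L)$.

A violating set $T$ lies in $(S_0,z_0)$ and, for large $n$, satisfies
$$a(T,S_0)\le a(T,S)+\frac j{n-k}\le(1-\eta/2)d^{1-b}.$$
Given $(S_0,z_0)$, such a set survives the $j$ additions with probability at most $(a(T,S_0)/d)^j$. A union bound over at most $(Ld^j)^b$ sets bounds the failure probability by $O(1/L)+L^b(1-\eta/2)^j$. Now let $j\to\infty$ and then $L\to\infty$. ∎

Let $N(S)$ count the pairs $z,z'\in[d]^S$ at Hamming distance one for which $(S,z)$ is crowded and $(S,z')$ is empty.

**Lemma 7.** *Let $n\ge d$ and $0<t\le1/2$. For every classical code there is a random code of the same size, with product codewords, whose values $s'$ satisfy, for all $k$ and $S$,*
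$$s_k'\ge(1-t^2)s_k,\tag{5}$$
$$s_k'\ge s_k-\sum_{h=1}^k\frac{(9t^2)^h}{h!}\,e_{k-h},\tag{6}$$
$$\mathbb E\,s'(S)\ge s(S)-2t^2+\frac{t\,N(S)}{2dnM}.\tag{7}$$

**Proof.** Put $\alpha=t/\sqrt{dn}$ and $\lambda=\sqrt{1-(d-1)\alpha^2}$. With independent uniform signs $g_{x,i,v}$, let
$$\psi_x=\bigotimes_{i=1}^n\Big(\lambda|w_{x,i}\rangle+\alpha\sum_{v\ne w_{x,i}}g_{x,i,v}|v\rangle\Big).$$
Since $\lambda^{2n}\ge1-t^2$, the old decoder gives (5).

For (6), select one message from each nonempty cell of $S$ and apply the square-root measurement to these. Where two words differ, the corresponding factors have overlap at most $2\alpha+d\alpha^2\le3\alpha$. So a pair that differs on exactly $h$ positions of $S$ has $|G_{xy}|^2\le(9\alpha^2)^h$.

Fix $H\subseteq S$ of size $h\geq1$. A nonempty cell of $S\setminus H$ splits into $\nu\le d^h$ nonempty cells of $S$. The number of ordered pairs of distinct selected messages that agree on $S\setminus H$ is therefore
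$$\sum\nu(\nu-1)\le d^hM\big(s(S)-s(S\setminus H)\big)\le d^hMe(S\setminus H).$$
Insert this into (2), sum over $H$ and average over $S$. Then (6) follows from $\binom kh(9d\alpha^2)^h\le(9t^2)^h/h!$.

For (7), let $|S|=k$, and let $Z$ and $Y$ be the sets of crowded and empty cells. In each $z\in Z$ choose two messages $x_z^\pm$. Let $u_z^\pm\in\mathbb R^Y$ be the components of their received vectors on the empty cells, and let $B$ be the matrix with columns $u_z^+-u_z^-$.

For a contraction $W:\mathbb R^Z\to\mathbb R^Y$, decode $(|z\rangle\pm W|z\rangle)/\sqrt2$ as $x_z^\pm$, and keep the vector $|z\rangle$ for each singleton cell. The associated rank-one operators sum to at most $I$. A crowded cell contributes
$$\tfrac12\big(\lambda^k+\langle u_z^+|W|z\rangle\big)^2+\tfrac12\big(\lambda^k-\langle u_z^-|W|z\rangle\big)^2\ge\lambda^{2k}+\lambda^k\langle u_z^+-u_z^-|W|z\rangle .$$
Optimizing over $W$ gives
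$$Ms'(S)\ge\lambda^{2k}Ms(S)+\lambda^k\|B\|_1.\tag{8}$$

Let $B_1$ retain the entries of $B$ at Hamming distance one. The part of a received vector at distance two or more has squared norm at most $t^4/2$. As $|Z|\le M/2$, summing column norms gives $\|B-B_1\|_1\le Mt^2$.

Averaging out the signs of the messages $x_z^-$ gives $\mathbb E\|B_1\|_1\ge\lambda^{k-1}\alpha\,\mathbb E\|\Gamma\|_1$. Here $\Gamma$ has independent signs in $N(S)$ entries and zeros elsewhere. Each row and column has at most $dn$ nonzero entries, so $\mathbb E\|\Gamma\|_4^4\le2dnN(S)$ in Schatten norm. Hölder's inequality,
$$N(S)=\mathbb E\|\Gamma\|_2^2\le(\mathbb E\|\Gamma\|_1)^{2/3}(\mathbb E\|\Gamma\|_4^4)^{1/3},$$
then yields $\mathbb E\|\Gamma\|_1\ge N(S)/\sqrt{2dn}$. Substituting into (8) and using $\lambda^{2k}\ge3/4$ proves (7). ∎

For the rest of this section, suppose that $\frac1n\log_dM\to r\in(r_{\rm cr},1-p]$, put $m=\lceil\log_dM\rceil$, and take $n$ large. Constants depend only on $d,p,r$.

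The ratio $q_{k+1}/q_k$ decreases in $k$. For $k=m+O(1)$ it tends to
$$\varrho:=\frac{(1-r)(1-p)}{rp}\in[1,d).$$
So each step away from $m$, in either direction, multiplies $q_k$ by at most $(\varrho+d)/2<d$. Summing geometric series gives a constant $K$ with
$$\sum_kq_k\min\{M/d^k,\ d^k/M\}\le Kq_m.\tag{9}$$
Independent uniform words give $\mathbb E\,s_k\ge(1-\exp(-c))/c\ge1/(1+c)$, where $c=M/d^k$. Hence
$$P_{\rm mc}(n,M)-P_{\rm cl}(n,M)\le Kq_m.\tag{10}$$

**Proposition 8.** *Under these assumptions there is $\kappa=\kappa(d,p,r)>0$ such that, for all large $n$,*
$$P_{\rm cl}(n,M)+\kappa q_m\le P(n,M)\le P_{\rm mc}(n,M)-\kappa q_m.$$

**Proof.** The upper bound follows from Theorem 4 at $k=m$ and the dimension bound at all other $k$.

For the lower bound, take an optimal classical code. By (10), $\sum_{k\ge m}q_ke_k\le Kq_m$. Since $e_k$ is nonincreasing and $\varrho\ge1$, this implies $s_{m+\lceil2K\rceil}\ge1/2$. On the other hand, $s_{m-3}\le d^{-2}\le1/4$. Thus there are a constant $\eta_0>0$ and a level $l=m+O(1)$ with $s_{l+1}-s_l\ge\eta_0$.

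Only crowded cells can split, and each splits into at most $d$ parts. So a set of size $l$ has on average at least $\eta_0M/d$ crowded cells. Put $R=\lceil2d/\eta_0\rceil$. At most $M/R$ cells contain more than $R$ messages. By Lemma 6, there are therefore on average at least $\eta_0M/(2d)-o(M)$ crowded cells $T$ with $a(T,S)\ge\frac12d^{1-R}$.

If all words of such a cell agree at a new position $i$, then the cell stays crowded on $S\cup\{i\}$ and has an empty neighbour in direction $i$. For random $S$ and $i$, the new position is uniform within $S\cup\{i\}$. Consequently
$$\mathbb E_{|S|=l+1}N(S)\ge(l+1)\cdot\tfrac12d^{1-R}\Big(\frac{\eta_0}{2d}-o(1)\Big)M=\Omega(nM).$$

Now apply Lemma 7. At level $l+1$, inequality (7) increases the expected success probability by $(\Omega(t)-O(t^2))q_m$. At the other levels $k<m$, inequalities (5) and (9) bound the total loss by $Kt^2q_m$. At the other levels $k\ge m$ we use (6). For each $h\ge1$,
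$$\sum_{k\ge\max\{m,h\}}q_ke_{k-h}\le\sum_{k=m}^{m+h-1}q_k+d^h\sum_{k\ge m}q_ke_k\le d^h(h+K)q_m,$$
so the total loss there is also $O(t^2)q_m$. A sufficiently small constant $t$, and a choice of signs at least as good as the average, complete the proof. ∎

**Proof of Theorem 5.** In (b) we have $\varrho>1$, so $1-P_{\rm mc}\le\sum_{k<m}q_k=O(q_m)$. By (10), all three error probabilities are $O(q_m)$, and Proposition 8 gives the claim.

For (a), random coding and the Chernoff bound make $1-P_{\rm cl}$ exponentially small at any fixed rate below capacity. Similarly, $P_{\rm mc}$ is exponentially small at any fixed rate above it. Hence $C_{\rm cl}$ and $C$ both equal $n(1-p)\log d+o(n)$, and Proposition 8 applies with $r=1-p$. Let $0<\zeta\le1$ be a small constant.

First take $M=2^{C}$. Only the terms $k\le m$ of $P_{\rm mc}$ change when $M$ is multiplied by $1+\zeta$. By (9),
$$P_{\rm mc}(n,(1+\zeta)M)\ge P_{\rm mc}(n,M)-\zeta(K+1)q_m\ge P(n,M)\ge1-\varepsilon_n,$$
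provided $\zeta(K+1)\le\kappa$. Thus $C_{\rm mc}\ge C+\log(1+\zeta)$.

Next take $M_0=2^{C_{\rm cl}}$ and $M=\lfloor(1+\zeta)M_0\rfloor$. Add $M-M_0$ independent uniform words to an optimal classical code of size $M_0$. Each occupies a new cell at level $k$ with probability at least $(1-M/d^k)_+$. So $s_k$ drops in expectation by at most $\zeta\min\{d^k/M_0,M/d^k\}$. By (9) and Proposition 8,
$$P(n,M)\ge P_{\rm cl}(n,M_0)-2K\zeta q_m+\kappa q_m\ge1-\varepsilon_n,$$
provided $2K\zeta\le\kappa$. Thus $C\ge C_{\rm cl}+\log(1+\zeta)-o(1)$. ∎

**Remark.** Since retransmission attains $P_{\rm mc}$, part (a) also shows that feedback gains a positive constant number of bits in this regime, even against entangled codewords.

## VI. Constant-order analysis for the qubit erasure channel

**Theorem 9.** *Let $d=2$ and $0<p<1$, and let $\varepsilon_n$ be subexponential. For all large $n$,*
$$C(n,\varepsilon_n)\ge C_{\rm cl}(n,\varepsilon_n)+\tfrac14,$$
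*and this gain is achieved by product codewords.*

We compare the two kinds of code level by level. In the next two lemmas, $k\to\infty$, $n-k\to\infty$ and $M/2^k\to c\in(0,\infty)$. The first is an auxiliary classical estimate.

**Lemma 10.** *Every sequence of binary classical codes satisfies*
$$\limsup s_k\le f_{\rm cl}(c):=\frac{1-\exp(-c)}c.$$

**Proof.** Fix $J\geq1$. For $k-J\le l\le k$, let $Z_l$ be the size of a uniformly random cell at level $l$, and put $V_l=\mathbb E(1-2^{l-k})^{Z_l}$ with $0^0=1$. Then $V_k=1-Ms_k/2^k$.

For $l<k$, form $T$ by keeping each member of a random cell $(S,z)$ at level $l$ independently with probability $2^{l+1-k}$. Then $V_l=\mathbb E\,2^{-|T|}$. Moreover, $V_{l+1}$ is the probability that no word in $T$ matches a uniform bit at a random new position. The alphabet is binary, so for nonempty $T$ this happens with probability $a(T,S)/2$.

By Lemma 6, $V_{l+1}\ge V_l-\eta-2^{-R}-o(1)$ for all fixed $\eta$ and $R$, where $2^{-R}$ accounts for $|T|>R$. Hence $V_k\ge V_{k-J}-o(1)$. Jensen's inequality gives $V_{k-J}\ge(1-2^{-J})^{M2^{J-k}}$. Letting $J\to\infty$, we obtain $\liminf V_k\ge\exp(-c)$. ∎

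For the quantum code, take independent uniform phases $\omega_{x,i}$ and set
$$\psi_x=\bigotimes_{i=1}^n\frac{|0\rangle+\omega_{x,i}|1\rangle}{\sqrt2}.$$
Let $\mu_c$ be the Marchenko–Pastur law with mean one and ratio $c$.

**Lemma 11.** *This random code satisfies $\mathbb E\,e_k\le M2^{-k}$ at every level, and in the above limit*
$$\liminf\mathbb E\,s_k\ge f_{\rm q}(c):=\Big(\int\sqrt y\,d\mu_c(y)\Big)^2.$$

The function $f_{\rm q}$ and its use in state discrimination are due to Montanaro [10], who treated Haar-random states. Marchenko–Pastur limits for product vectors of growing local dimension appear in [11]. We prove the qubit case in Appendix A.

For either function $f$, define
$$\Lambda_f(c):=\sum_{j\ge0}\big(1-f(c2^{-j})\big)-\sum_{j\ge1}f(c2^j).$$
Appendix B shows that, for all $c>0$,
$$\Lambda_{f_{\rm cl}}(c)\ge\log c-0.110,\qquad\Lambda_{f_{\rm q}}(c)\le\log c-0.362.\tag{11}$$

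**Proof of Theorem 9.** Let $M=2^{C_{\rm cl}}$, $m=\lceil\log M\rceil$ and $M'=\lceil2^{1/4}M\rceil$. If the claim fails infinitely often, pass to a subsequence of failures on which $M/2^m\to c\in[1/2,1]$.

The error probability of any code equals
$$\sum_{k<m}q_k+\sum_{k\ge m}q_ke_k-\sum_{k<m}q_ks_k.$$
As in Section V with $r=1-p$, we have $q_{m+j}/q_m\to1$ for fixed $j$, and $q_{m+j}/q_m\le(3/2)^{|j|}$ for all $j$. The bounds $s_k\le2^k/M$ and $\mathbb E\,e_k\le M'2^{-k}$ therefore provide summable majorants. Fatou's lemma and its reverse, together with Lemmas 10 and 11, give
$$1-P_{\rm cl}(n,M)\ge\sum_{k<m}q_k+q_m\big(\Lambda_{f_{\rm cl}}(c)-o(1)\big),$$
$$1-P(n,M')\le\sum_{k<m}q_k+q_m\big(\Lambda_{f_{\rm q}}(2^{1/4}c)+o(1)\big).$$
By (11), $P(n,M')-P_{\rm cl}(n,M)\ge(0.002-o(1))q_m>0$. Hence $P(n,M')\ge1-\varepsilon_n$, a contradiction. ∎

**Remark.** As $c\to0$ we have $1-f_{\rm cl}(c)\sim c/2$ and $1-f_{\rm q}(c)\sim c/4$, so with many spare qubits the error is halved. For large $c$, however, $f_{\rm q}(c)<f_{\rm cl}(c)$. We do not claim that random product states are optimal, and we have not determined the exact constant term.

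## Appendix A: Proof of Lemma 11

Let $G$ be the Gram matrix of the received vectors on $k$ positions. Since $\mathbb E|G_{xy}|^2=2^{-k}$ for $x\ne y$, the first claim follows from (2). The square-root measurement and Jensen's inequality also give
$$\mathbb E\,s_k\ge\Big(\frac1M\mathbb E\operatorname{Tr}\sqrt G\Big)^2.$$

Expand $\frac1M\mathbb E\operatorname{Tr}G^\ell$ over closed walks $(x_1,\dots,x_\ell)$, grouped by the partition of $[\ell]$ that records equal entries. A partition with $b$ blocks defines a connected directed multigraph with $b$ vertices and $\ell$ edges. Each position contributes the factor
$$\mathbb E\prod_{j=1}^\ell\frac{1+\overline{\omega_{x_j}}\,\omega_{x_{j+1}}}2=2^{-\ell}\,\#\{\text{balanced edge sets}\},$$
where *balanced* means that in-degree equals out-degree at every vertex.

A balanced set has even degree at every vertex, and there are $2^{\ell-b+1}$ such even edge sets. So the factor equals $2^{1-b}\vartheta$, where $\vartheta\in[0,1]$ is the fraction of even sets that are balanced. The partition contributes $(c^{b-1}+o(1))\vartheta^k$.

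If the partition is crossing, the walk visits two distinct vertices in the order $u,v,u,v$. The two segments from $u$ to $v$ together form an even set that is not balanced. So $\vartheta<1$, and the contribution vanishes in the limit.

If the partition is noncrossing and $\ell>1$, it has a block of consecutive indices. We may then either delete a loop, or merge the two edges at a vertex visited once. Both operations preserve $\vartheta$ and leave a noncrossing partition. They end at a single loop, so $\vartheta=1$.

The moments thus converge to $\sum c^{b-1}$, summed over the noncrossing partitions of $[\ell]$. These are the moments of the compactly supported law $\mu_c$ [12]. Hence the mean spectral distribution of $G$ converges weakly to $\mu_c$. Its first moment is one, so $\sqrt y$ is uniformly integrable, and the lemma follows. ∎

## Appendix B: Proof of the estimates (11)

*The classical function.* Let $W$ be a standard exponential variable divided by an independent uniform variable on $[0,1]$. Then $\Pr[W>c]=f_{\rm cl}(c)$ and $\mathbb E\ln W=1-\gamma$, where $\gamma$ is Euler's constant. With $Y=\log(c/W)$, the boundedly convergent Fourier series of the fractional part gives
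$$\Lambda_{f_{\rm cl}}(c)=\mathbb E\lfloor Y\rfloor+1=\log c+\frac12-\frac{1-\gamma}{\ln2}+\sum_{j\ge1}\frac{\mathbb E\sin2\pi jY}{\pi j}.$$
Put $\tau=2\pi/\ln2$. Then
$$|\mathbb E\sin2\pi jY|\le|\mathbb E\,W^{ij\tau}|\le|\Gamma(1+ij\tau)|=\sqrt{\frac{\pi j\tau}{\sinh\pi j\tau}},$$
so the series has absolute value below $10^{-5}$. Since $\frac12-(1-\gamma)/\ln2=-0.10994\ldots$, the first estimate follows.

*The quantum function.* Substituting $y=|1+\sqrt c\exp(i\theta)|^2$ in the Marchenko–Pastur density gives
$$\sqrt{f_{\rm q}(c)}=\frac2\pi\int_0^\pi\frac{\sin^2\theta}{|1+\sqrt c\exp(i\theta)|}\,d\theta.$$
Hence $f_{\rm q}(1/c)=cf_{\rm q}(c)$. For $c\le1$, the binomial series gives
$$\sqrt{f_{\rm q}(c)}={}_2F_1\big(-\tfrac12,\tfrac12;2;c\big)=1-\frac c8-\frac{c^2}{64}-\cdots.$$
All nonconstant coefficients are negative, and the value at $c=1$ is $8/(3\pi)$. So the omitted terms sum to at least $-(\frac{55}{64}-\frac8{3\pi})c^3$. Squaring yields
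$$1-f_{\rm q}(c)\le\frac c4+\frac{c^2}{64}+\frac{c^3}{58}\qquad(0<c\le1).$$

Since $\Lambda_f(2c)=\Lambda_f(c)+1$, it suffices to consider $c\in[1/2,1]$. Put $u=1/(2c)$. Summing geometric series gives $\Lambda_{f_{\rm q}}(c)-\log c\le h(c)$, where
$$h(c):=-\log c-\frac1c+\frac c2+\frac{c^2}{48}+\frac{c^3}{50}+\frac{u^2}3+\frac{u^3}{56}+\frac{u^4}{50}.$$
At $c=1,\ 2^{-1/3},\ 2^{-2/3},\ 1/2$, the values of $h$ are below $-0.3723,\ -0.3667,\ -0.3656,\ -0.3710$, respectively.

The second derivative of $h$ with respect to $\ln c$ is at least $\frac1{3c^2}-\frac1c+\frac c2\ge-\frac12$. Between consecutive grid points, $h$ therefore exceeds the larger endpoint value by at most $\frac1{16}(\frac{\ln2}3)^2<0.0034$. Thus $h<-0.362$ throughout, which proves the second estimate. ∎
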